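# The Minimax Cumulative Nash Gap in Monotone Linear-Quadratic Network Games with Unknown Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Players who do not know the weights of their network must learn while they play, and every round spent away from equilibrium has a cost. We determine this cost to first order for monotone linear-quadratic games on a fixed graph, with unconstrained scalar decisions, bounded weights, a bounded equilibrium, and Gaussian noise of variance $\sigma^2$. When the $N$ players may pool their observations, the minimax cumulative Nash gap over $T$ rounds is $\frac{\sigma^2}{2}(N+\kappa+o(1))\log T$, where $\kappa$ is a rational invariant of the graph. On connected graphs with $N\ge3$, it ranges from $N-\frac52$ for the star to $\lfloor (N-1)^2/4\rfloor$ for the complete graph. On every graph, $N+\kappa$ lies between $p/16$ and $p$, where $p$ is the number of unknown parameters. The order $p\log T$ persists when decisions are confined to an interval and the noise is truncated at level $\sigma\log T$.

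## 1. Introduction

Network games describe decision-makers whose objectives depend on a weighted aggregate of their neighbors' decisions. The linear-quadratic case is a standard model of peer effects and local public goods (Ballester et al., 2006; Parise and Ozdaglar, 2019). In many applications the players do not know the weights and have to infer them from noisy outcomes as the game is repeated (Meigs et al., 2019).

Huang and Hu (2022) combine a proximal-point iteration with least squares and prove that the iterates converge almost surely to an equilibrium. Their players add exploration noise of fixed size, so the decisions actually played do not converge. They ask for dynamics without this defect, and they ask how the rate of their method depends on the number of unknown parameters. We study how well *any* learning dynamics can do in these two respects, as measured by the cumulative Nash gap of the decisions played.

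Earlier work suggests two different answers. For a fixed regular root-finding problem, the authors of Lai and Robbins (1979) and Wei (1987) construct designs whose cumulative cost, in our normalization, is asymptotic to $\frac{\sigma^2}{2}N\log T$. The unknown slopes do not affect this leading term. In contrast, online linear regression with $p$ parameters has minimax regret of order $p\log T$ (Vovk, 2001; Azoury and Warmuth, 2001). The regression lower bound does not transfer to games, because the players choose their own regressors and need accurate predictions only at the profiles they play.

More recently, the authors of Xin et al. (2026) recover the weights of a linear-quadratic game under decaying probing. Kim and Alacaoglu (2026) prove an anytime residual bound $O(t^{-1/4})$ for general monotone problems with noisy gradients. Fiegel et al. (2026) obtain lower bounds in bandit matrix games from the fact that near-equilibrium play is uninformative, a principle we also use. To our knowledge, no earlier result determines how the worst-case cost of learning depends on the network.

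In this paper, we determine that cost for scalar linear-quadratic games with Gaussian noise, bounded weights, a bounded equilibrium, and unconstrained decisions. For a fixed graph $\mathcal G$ and strong monotonicity modulus at least $\eta\in[0,\frac12]$, the minimax cumulative gap is
$$
\sigma^2\Big[\frac N2\log T+\kappa(\mathcal G)\log\frac1{\max\{\eta,T^{-1/2}\}}\Big]+o(\log T).
$$
The first term is the classical one. The second is the price of the unknown weights, and it contributes at leading order when the modulus is polynomially small in $T$. We evaluate $\kappa$ for stars and complete graphs, and show that $N+\kappa$ is comparable to $p$ on every graph.

The main step is to show that any sequence of plays with a small cumulative gap reveals the interaction matrix, in a multiplicative sense, whether or not the players try to estimate it. The lower bound then follows from Fano's inequality and the upper bound from aggregation over a net, in the manner of Yang and Barron (1999). The lower bound covers centralized dynamics and hence distributed ones. The matching algorithm is centralized and serves as a statistical benchmark.

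*Basic Notations:* We write $\|\cdot\|$ for the Euclidean and spectral norms, $[u;v]$ for a vertical stack, and $\operatorname{aff}$ for the affine hull. Logarithms are natural. The positive constants $c$ and $C$ may change from line to line and depend only on $\mathcal G$ and $\sigma$. A constant $C_\epsilon$ may also depend on $\epsilon$. Both $\mathcal G$ and $\sigma$ are fixed in all asymptotic statements.

## 2. Preliminaries of Linear-Quadratic Network Games

### 2.1 Formulation of the Game

Let $\mathcal G$ be a simple undirected graph with $N\ge2$ players and $E$ edges, and let $\mathcal N_i$ be the set of neighbors of player $i$. Player $i$ chooses $x_i\in\mathbb R$ and incurs
$$
J_i=\tfrac12x_i^2+x_is_i,\qquad s_i=b_i+\sum_{j\in\mathcal N_i}w_{ij}x_j+\xi_i,
$$
where $\xi_i$ has mean zero. This is the scalar model of Huang and Hu (2022, Example 1) without decision constraints, which we restore in Theorem 4. The weights $w_{ij}$ and $w_{ji}$ may differ and may vanish. There are $p:=N+2E$ unknown parameters.

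Let $M$ be the matrix with unit diagonal, entries $w_{ij}$ on the edges, and zeros elsewhere. The pseudo-gradient is $F(x)=Mx+b$. The *Nash gap* is the sum of the players' expected gains from unilateral best responses. Completing the square gives
$$
\operatorname{gap}(x)=\tfrac12\|F(x)\|^2 .
$$

For $\eta\in[0,\frac12]$, let $\mathcal M(\eta)$ be the set of such matrices with $|w_{ij}|\le1$ and $z^TMz\ge\eta\|z\|^2$ for all $z$. This set is convex, and its members have singular values in $[\eta,N]$. Their determinants are positive when $\eta>0$.

**Assumption 1** (Admissible Games) *We have $M\in\mathcal M(\eta)$, and $F(x^*)=0$ for some $x^*$ with $\|x^*\|\le1$.*

We denote the set of these pairs $(M,b)$ by $\Theta(\eta)$.

### 2.2 Learning Dynamics with Unknown Parameters

**Assumption 2** (Feedback) *After playing $x^{(t)}$, the players observe their aggregates, or equivalently $y^{(t)}=F(x^{(t)})+\xi^{(t)}$. The vectors $\xi^{(t)}$ are independent Gaussians with mean zero and covariance $\sigma^2I$, where $\sigma>0$.*

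A *policy* chooses $x^{(t)}$ as a measurable function of all past observations and an independent random seed. It may depend on $\mathcal G$, $\sigma$, $\eta$ and the horizon $T$. The minimax cumulative gap is
$$
\mathcal R_T(\mathcal G,\eta):=\inf_{\text{policies}}\ \sup_{(M,b)\in\Theta(\eta)}\ \mathbb E\sum_{t=1}^T\operatorname{gap}(x^{(t)}).
$$

## 3. The Learning Exponent of a Network

For invertible matrices of the same size, define the *distortion*
$$
D(X,X'):=\max\{\|X'X^{-1}\|,\ \|XX'^{-1}\|\}.
$$
Thus $D(X,X')\le\Lambda$ means that $\|Xz\|$ and $\|X'z\|$ agree within a factor $\Lambda$ for every $z$. The distortion is submultiplicative, and $2\log D$ is the Thompson distance between the Gram matrices (Thompson, 1963). We call a set of matrices *separated* if distinct members have distortion greater than $4$.

For $\eta>0$, let $\mathcal U(\eta)$ be the set of invertible $N\times N$ matrices within distortion $2$ of some member of $\mathcal M(\eta)$, and put
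$$
Z(\eta):=\int_{\mathcal U(\eta)}|\det X|^{1-N}\,dX .
$$
Up to constant factors, $Z(\eta)$ is the sum of $\det M$ over a maximal separated subset of $\mathcal M(\eta)$. The weight $\det M$ appears because, for a given $M$ and $\eta\ge T^{-1/2}$, about $T^{N/2}\det M$ equilibria can be distinguished in $T$ rounds.

**Theorem 1** *For every graph $\mathcal G$, the limit*
$$
\kappa(\mathcal G):=\lim_{\eta\downarrow0}\frac{\log Z(\eta)}{\log(1/\eta)}
$$
*exists and is a nonnegative rational number. Moreover:*

*(i) $p/16\le N+\kappa(\mathcal G)\le p$.*

*(ii) If $\mathcal G$ is connected and $N\ge3$, then*
$$
N-\tfrac52\ \le\ \kappa(\mathcal G)\ \le\ \lfloor (N-1)^2/4\rfloor .
$$
*The star attains the lower bound, and the complete graph attains the upper bound.*

The proof is given in Appendices A and B. The following construction yields the lower bound in (i).

**Example 1** (Slow Pairs) Choose $k$ disjoint edges, called *pairs*, and call the other players *followers*. Inside each pair, set both weights to $-(1-2\eta)$. Whenever a follower $i$ is adjacent to a pair $P$, select one neighbor $j\in P$ of $i$ and set $w_{ij}=-\gamma_{iP}$, where $0\le\gamma_{iP}\le\sqrt\eta/N$. Let $q$ be the number of these adjacencies $(i,P)$, and set all other weights to zero.

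The two members of a pair nearly copy each other, so their common level is learned slowly. Each follower has to track that level, and this makes $\gamma_{iP}$ relevant to precision $\eta$. Each adjacency therefore contributes about $\frac12\log(1/\eta)$ to $\log Z(\eta)$.

## 4. Lower Bound and Optimal Learning Dynamics

We first bound the cost of facing a finite family of games. For large $T$, put
$$
K:=\lceil\log T\rceil,\qquad t_1:=\lfloor T/K^{6N}\rfloor,\qquad \mu:=t_1^{-1/2}. \tag{1}
$$

**Theorem 2** *Suppose Assumption 2 holds and $T\ge C$. Let $\Theta_0$ be a nonempty finite set of games $(M,b)$ with $M$ invertible. Suppose that any two distinct members satisfy either $D(M,M')>4$, or $M=M'$ and $\|b-b'\|>4\mu$. Then for every policy there exist $(M,b)\in\Theta_0$ and $\zeta$ with $\|\zeta\|\le\mu$ such that, in the game $(M,b+\zeta)$,*
$$
\mathbb E\sum_{t=1}^T\operatorname{gap}(x^{(t)})\ \ge\ \min\Big\{K^2,\ \sigma^2\big(1-\tfrac CK\big)\log|\Theta_0|-C\log K\Big\}.
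$$

The proof, in Appendix C, looks at the average play at $N+1$ widely spaced times. The noise forces these averages to span a nondegenerate simplex. If the cumulative gap is small, this simplex identifies the game up to a short list. On the other hand, the information acquired is at most the cumulative gap divided by $\sigma^2$.

We next describe dynamics that match this bound. Let $\eta_T:=\max\{\eta,T^{-1/2}\}$, fix $\epsilon\in(0,\frac14]$, and let $\mathcal B:=\{x:\|x\|\le1/\epsilon\}$. Lemma 8 provides a finite dictionary $\Phi$ of strongly monotone affine maps that approximate the admissible pseudo-gradients in relative error. Given finitely many maps $g_a^{(t)}$ and a radius $r$, define their *aggregate* as $\sum_a\pi_a^{(t)}g_a^{(t)}$, with probability weights
$$
\pi_a^{(t)}\propto\exp\Big(-\frac1{2\sigma^2+4r^2}\sum_{s<t}\|y^{(s)}-g_a^{(s)}(x^{(s)})\|^2\Big). \tag{2}
$$

> **Algorithm 1: Equilibrium Learning by Two-Level Aggregation**
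>
> **Initialize:** Partition $\Phi$ into at most $C_\epsilon$ cells of diameter at most $\epsilon$ in the supremum norm on $\mathcal B$.
>
> **At round $t$:**
> 1. Aggregate the maps within each cell, using $r=4N\epsilon$.
> 2. Aggregate the resulting maps, using $r=4N/\epsilon$, to obtain $\hat F^{(t)}$.
> 3. Play the unique $x^{(t)}\in\mathcal B$ satisfying $\langle\hat F^{(t)}(x^{(t)}),x-x^{(t)}\rangle\ge0$ for all $x\in\mathcal B$.

The map $\hat F^{(t)}$ is strongly monotone, so step 3 is well defined. No exploration noise is added.

**Theorem 3** *Under Assumptions 1 and 2, as $T\to\infty$ and uniformly in $\eta\in[0,\frac12]$,*
$$
\mathcal R_T(\mathcal G,\eta)=\sigma^2\Big[\frac N2\log T+\kappa(\mathcal G)\log\frac1{\eta_T}\Big]+o(\log T).
$$
*For fixed $\epsilon$, Algorithm 1 attains the right-hand side up to an additional $C\epsilon^2\log T$.*

The two halves of the proof are in Appendices C and D. For $\eta\le T^{-1/2}$, the minimax gap is $\frac{\sigma^2}2(N+\kappa+o(1))\log T$, and Theorem 1 gives the following values.

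| Graph | Unknown parameters $p$ | $N+\kappa$ |
|---|---|---|
| Star, $N\ge3$ | $3N-2$ | $2N-\frac52$ |
| Complete, $N\ge3$ | $N^2$ | $\lfloor (N+1)^2/4\rfloor$ |
| Arbitrary | $N+2E$ | between $p/16$ and $p$ |

The theorem also limits per-round guarantees. Suppose a policy satisfies $\mathbb E\operatorname{gap}(x^{(t)})\le B/t$ for all $t$ and all games in $\bigcup_{\eta>0}\Theta(\eta)$. Summing over $t$ shows that $B\ge\sigma^2(N+\kappa)/2$.

Finally, we restore compact decision sets and bounded noise. Let $\mathcal R_T^{\square}(\mathcal G)$ be the minimax cumulative gap over $\bigcup_{\eta>0}\Theta(\eta)$ after two changes: decisions and deviations are restricted to $[-2,2]$, and each noise variable is conditioned to lie in $[-\sigma\log T,\sigma\log T]$.

**Theorem 4** *For every graph $\mathcal G$,*
$$
\frac{\sigma^2}{32}\,p\log T-o(\log T)\ \le\ \mathcal R_T^{\square}(\mathcal G)\ \le\ \frac{\sigma^2}{2}\big(N+\kappa(\mathcal G)\big)\log T+o(\log T).
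$$

The proof is in Appendix E. For connected $\mathcal G$ and each $T$, these games fall within the strongly monotone case of Huang and Hu (2022). Their requirement that $J_i$ be invertible in $s_i$ is met by adding $3s_i$ to $J_i$, which changes no incentives. Hence no modification of their dynamics can avoid a worst-case cost proportional to the number of unknown parameters.

## 5. Conclusion and Future Directions

We have found the leading term of the minimax cumulative Nash gap for unconstrained scalar linear-quadratic monotone games on any fixed network. The unknown weights do not affect this term when the modulus is fixed. Over the whole monotone class, they raise it to order $p\log T$.

Several questions remain. Algorithm 1 pools all observations, and its dictionary can have size $T^{\Theta(p)}$. We do not know whether efficient local dynamics attain the same constant. Our remainder terms depend on the graph, so the results do not cover networks that grow with $T$. We also leave open the exact constant under decision constraints, and whether $N+\kappa(\mathcal G)\ge p/4$ for every graph.

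## Appendix

### A. Packing Estimates and Existence of the Exponent

We repeatedly use the following bound for an invertible $n\times n$ matrix:
$$
\|G^{-1}\|\le\|G\|^{n-1}/|\det G|. \tag{3}
$$

**Lemma 5** *(i) For $n\le N+1$ and $\Lambda\ge1$, a separated set of $n\times n$ matrices has at most $C\Lambda^{2n^2}$ members within distortion $\Lambda$ of any given matrix.*

*(ii) For $\eta>0$, every separated $\mathcal P\subseteq\mathcal M(\eta)$ satisfies $\sum_{M\in\mathcal P}\det M\le CZ(\eta)$. If $\mathcal P$ is maximal, then also $\sum_{M\in\mathcal P}\det M\ge cZ(\eta)$.*

**Proof.** The measure $|\det X|^{-n}dX$ is invariant under right multiplication. The ball $\mathbb B(X,\Lambda):=\{X':D(X,X')\le\Lambda\}$ equals $\mathbb B(I,\Lambda)X$, so its measure does not depend on $X$. This measure is positive for $\Lambda>1$. It is at most $(2\Lambda^2)^{n^2}$, because members of $\mathbb B(I,\Lambda)$ have entries in $[-\Lambda,\Lambda]$ and absolute determinant at least $\Lambda^{-n}$.

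Balls of radius $2$ around separated matrices are disjoint. In (i) they all lie in one ball of radius $2\Lambda$, which gives the bound. In (ii) they lie in $\mathcal U(\eta)$, and if $\mathcal P$ is maximal, the balls of radius $8$ cover $\mathcal U(\eta)$. On $\mathbb B(M,8)$, the quantity $|\det X|$ is within a factor $8^N$ of $\det M$. Integrating $|\det X|$ against the invariant measure proves both inequalities. ∎

**Lemma 6** *There are a rational $\kappa\ge0$, an integer $j\ge0$ and a constant $c>0$ such that $Z(\eta)\sim c\,\eta^{-\kappa}\log^j(1/\eta)$ as $\eta\downarrow0$.*

**Proof.** We use the following result of Comte et al. (2000); see also Cluckers and Miller (2011, Theorem 1.3). If $f(\eta,X)$ is globally subanalytic and integrable in $X$ for each $\eta$, then $\int f(\eta,X)\,dX$ is a finite sum of finite products of globally subanalytic functions of $\eta$ and logarithms of positive such functions.

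Our integrand, extended by zero outside $\mathcal U(\eta)$, is semialgebraic by the Tarski–Seidenberg theorem, and hence globally subanalytic. For each $\eta>0$, it is bounded and has bounded support. A globally subanalytic function of one variable has a convergent Puiseux expansion at $0^+$. Therefore, near $0$, $Z$ is a polynomial in $\log\eta$ whose coefficients are Puiseux series.

Since $I\in\mathcal M(\eta)$, we have $Z>0$, so this expansion has a dominant term of the stated form. Since $Z$ is nonincreasing in $\eta$, we have $\kappa\ge0$. ∎

In particular, uniformly over $T^{-1/2}\le\eta\le\frac12$,
$$
\log Z(\eta)=\kappa\log(1/\eta)+O(\log\log T). \tag{4}
$$

### B. Evaluation of the Exponent

All our lower bounds on $\kappa$ use matrices with an approximate kernel of dimension $k$.

**Lemma 7** *Let $1\le k<N$, and let $\mathcal V\subset\mathbb R^{(N-k)\times k}$ be a finite set with mutual distances at least $\eta>0$. Suppose that, for a constant $C_0$, each $V\in\mathcal V$ has an associated $M_V\in\mathcal M(\eta)$ with*
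$$
\|M_V[V;I_k]\|\le C_0\eta,\qquad \det M_V\ge\eta^k/C_0 .
$$
*Then the matrices $M_V$ contain a separated subfamily of size at least $c|\mathcal V|$, and $Z(\eta)\ge c\,\eta^k|\mathcal V|$. Here $c$ may depend on $C_0$.*

**Proof.** Put
$$
X_V=\begin{bmatrix}I&-V\\0&\eta I_k\end{bmatrix},\qquad\text{so that}\qquad X_V^{-1}=\begin{bmatrix}I&V/\eta\\0&I_k/\eta\end{bmatrix}.
$$
The matrix $M_VX_V^{-1}$ has norm at most $N+C_0$ and determinant at least $1/C_0$. By (3), $D(M_V,X_V)\le C$.

The upper right block of $X_VX_{V'}^{-1}$ is $(V'-V)/\eta$. Hence $D(M_V,M_{V'})\le4$ implies $\|V-V'\|\le C\eta$. For each $V$, this holds for only a bounded number of $V'\in\mathcal V$. A greedy selection gives the subfamily, and Lemma 5(ii) gives the bound on $Z$. ∎

**Proof of Theorem 1(i).** For the upper bound, partition the weight space into at most $(C/\eta)^{2E}$ cubes of side $\eta/N$. Two members of $\mathcal M(\eta)$ in one cube differ by at most $\eta$ in norm, so their distortion is at most $2$. Lemma 5(ii) gives $\kappa\le2E$.

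For the lower bound, take the matrices of Example 1. Split $z$ into its coordinates $z_1$ on the pairs and $z_2$ on the followers. Each pair block has eigenvalues $2\eta$ and $2-2\eta$, and the coupling block has norm at most $\sqrt\eta$. Thus
$$
z^TMz\ge2\eta\|z_1\|^2-\sqrt\eta\,\|z_1\|\|z_2\|+\|z_2\|^2\ge\eta\|z\|^2 .
$$
The matrix is block triangular, so $\det M=(4\eta(1-\eta))^k\ge\eta^k$.

For each pair $P$, let $z^P$ equal $1$ on $P$, $\gamma_{iP}$ on each adjacent follower $i$, and zero elsewhere. Then $Mz^P$ equals $2\eta$ on $P$ and vanishes elsewhere. If one member of each pair is listed last, the vectors $z^P$ are the columns of a matrix $[V;I_k]$. Restricting each $\gamma_{iP}$ to multiples of $\eta$ gives at least $c\eta^{-q/2}$ choices. Lemma 7 yields $\kappa\ge q/2-k$. This inequality is trivial when $k=0$.

It remains to choose the pairs. Take a maximal matching with $m\le N/2$ edges, and retain each independently with probability $\frac12$. Every other edge has a matched endpoint, and it joins a retained pair to a follower with probability $\frac12$. Each adjacency $(i,P)$ accounts for at most two such edges. Hence $\mathbb Eq\ge(E-m)/4$ and $\mathbb Ek=m/2$, so some choice satisfies
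$$
N-2k+\frac q2\ \ge\ N+\frac E8-\frac{9m}8\ \ge\ \frac p{16}. \tag{5}
$$
In particular, $N+\kappa\ge p/16$. ∎

**Proof of Theorem 1(ii).** There are four assertions. Throughout, $\eta$ is sufficiently small.

*Upper bound for all graphs.* Members of $\mathcal U(\eta)$ have singular values $2N\ge\lambda_1\ge\dots\ge\lambda_N\ge\eta/2$. The Jacobian of the singular value decomposition of a real square matrix is proportional to $\prod_{i<j}(\lambda_i^2-\lambda_j^2)$, which is at most $\prod_j\lambda_j^{2(N-j)}$. Therefore
$$
Z(\eta)\le C\prod_{j=1}^N\int_{\eta/2}^{2N}\lambda^{N+1-2j}\,d\lambda,
\qquad\text{and so}\qquad
\kappa\le\sum_{j=1}^N(2j-N-2)_+=\Big\lfloor\frac{(N-1)^2}4\Big\rfloor .
$$

*Equality for the complete graph.* We use the correspondence between kernels of correlation matrices and ellipsoid fitting (Saunderson et al., 2012). Let $k=\lfloor(N-1)/2\rfloor$ and $n=N-k>k$, and let $\mathbf e_j$ denote the coordinate vectors of $\mathbb R^n$. Let $V\in\mathbb R^{n\times k}$ have columns $v_j$ near $(\mathbf e_j+\mathbf e_n)/\sqrt2$. We seek
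$$
Q=I_n+\sum_{l=1}^k\beta_l(\mathbf e_l\mathbf e_n^T+\mathbf e_n\mathbf e_l^T)\qquad\text{with}\qquad v_j^TQv_j=1\quad(1\le j\le k).
$$
These equations are linear in $\beta$. At the central value of $V$, their coefficient matrix is the identity and their solution is zero. Hence, for all $V$ in a fixed neighborhood, there is a solution with $Q\succeq\frac12I$.

The matrix $S=[I_n,-V]^TQ[I_n,-V]$ is positive semidefinite with unit diagonal, so its entries lie in $[-1,1]$. It annihilates $[V;I_k]$, and its $n$ nonzero eigenvalues are at least $\frac12$. Thus $M_V=(1-\eta)S+\eta I$ satisfies the hypotheses of Lemma 7. A grid of spacing $\eta$ has at least $c\eta^{-nk}$ points in the neighborhood. Consequently $\kappa\ge k(n-1)=\lfloor(N-1)^2/4\rfloor$.

*Lower bound for connected graphs.* Take a spanning tree and give all other edges weight zero. Let $\mathcal A$ be the color class of the tree that does not contain player $N$. Let $W_0$ be the adjacency matrix of the tree divided by its spectral radius, which is at least $\sqrt2$. Let $z_0>0$ satisfy $W_0z_0=z_0$ and have last entry $1$.

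Call $z$ *balanced* if $\sum_{i\in\mathcal A}z_i^2=\sum_{i\notin\mathcal A}z_i^2$. The linear map from edge values $(f_{ij})$ to their sums at the vertices is injective, as one sees by removing leaves. Its image is therefore the hyperplane on which the two color classes have equal totals. So each balanced $z>0$ determines unique edge values with $\sum_jf_{ij}=z_i^2$. The symmetric matrix $W(z)$ with entries $f_{ij}/(z_iz_j)$ then satisfies $W(z)z=z$.

The vector $z_0$ is balanced, and $W(z_0)=W_0$. For balanced $z$ near $z_0$, the entries of $W(z)$ on the tree lie in $(0,\frac34]$. By the Perron–Frobenius theorem and continuity, its largest eigenvalue is $1$ and all others are at most $1-c$.

For $u=[V;1]$ near $z_0$, put
$$
\alpha(V)=\tfrac12\log\Big(\sum_{i\in\mathcal A}u_i^2\Big/\sum_{i\notin\mathcal A}u_i^2\Big).
$$
Let $\Delta$ multiply the coordinates in $\mathcal A$ by $e^{\alpha}$, so that $z=\Delta^{-1}u$ is balanced. When $|\alpha|\le\sqrt\eta$, define
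$$
M_V=I-(1-2\eta)\,\Delta W(z)\Delta^{-1}.
$$
Its entries lie in $[-1,1]$. Its symmetric part is $I-(1-2\eta)(\cosh\alpha)W(z)$, which is at least $\eta I$ because $\cosh\alpha\le1+\eta$. Also $M_Vu=2\eta u$ and $\det M_V\ge c\eta$.

The function $\alpha$ vanishes at the point corresponding to $z_0$ and has nonzero gradient there. The permitted $V$ therefore fill a volume at least $c\sqrt\eta$ in $\mathbb R^{N-1}$, and they include $c\eta^{3/2-N}$ points at mutual distances at least $\eta$. Lemma 7 with $k=1$ gives $\kappa\ge N-\frac52$.

*Equality for the star.* List the center last. Then
$$
M=\begin{bmatrix}I&v\\u^T&1\end{bmatrix}=\begin{bmatrix}I&0\\u^T&1\end{bmatrix}\begin{bmatrix}I&v\\0&d\end{bmatrix},\qquad d=1-u^Tv=\det M .
$$
Write $s=(u+v)/2$ and $a=(u-v)/2$. Strong monotonicity gives $\|s\|\le1-\eta$, and $d=1-\|s\|^2+\|a\|^2$. It follows that
$$
\eta\le d\le N,\qquad \big|\|v\|-1\big|\le1-\|s\|+\|a\|\le2\sqrt d .
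$$

Group the matrices according to the power of two $h$ with $h\le d<2h$. For a given $h$, the possible $v$ are covered by $Ch^{3/2-N}$ balls of radius $h$. By the factorization, two matrices with the same $h$ and the same ball have bounded distortion. By Lemma 5(i), each such class contains a bounded number of members of a separated set. Lemma 5(ii) now gives
$$
Z(\eta)\le C\sum_hh^{5/2-N}\le C\eta^{5/2-N}. \qquad∎
$$

### C. Proof of the Lower Bound

**Proof of Theorem 2.** For $\theta=(M,b)\in\Theta_0$, put
$$
A_\theta=\begin{bmatrix}M&b\\0&\mu\end{bmatrix}.
$$
These matrices are separated. If $D(M,M')>4$, this follows by testing on vectors $[z;0]$. If $M=M'$, the vector $[-M^{-1}b;1]$ has an image of norm $\mu$ under $A_\theta$ and of norm greater than $4\mu$ under $A_{\theta'}$.

Draw $\theta$ uniformly from $\Theta_0$. Independently, draw $\zeta$ from the centered Gaussian law with covariance $\frac{\mu^2}{2N}I$, conditioned on $\|\zeta\|\le\mu$. By Markov's inequality, the conditioning event has probability at least $\frac12$. Let $R$ be the expected cumulative gap in the random game $F(x)=Mx+b+\zeta$. It suffices to bound $R$ from below, and we may assume $R\le K^2$.

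*Step 1: Information is bounded by the gap.* Let $\mathcal D$ consist of the seed and all observations. Let $P_\circ$ be its law when the policy is fed pure noise. The chain rule for relative entropy gives
$$
I(\theta;\mathcal D)\le I(\theta,\zeta;\mathcal D)\le\mathbb E\,\mathrm{KL}(P_{\theta,\zeta}\,\|\,P_\circ)=\frac1{2\sigma^2}\mathbb E\sum_t\|F(x^{(t)})\|^2=\frac R{\sigma^2}. \tag{6}
$$

*Step 2: Averages of the play span a simplex.* For $1\le j\le N+1$, define
$$
t_j=K^{6(j-1)}t_1\le T,\qquad \bar x_j=\frac1{t_j}\sum_{t\le t_j}x^{(t)},\qquad u_j=F(\bar x_j).
$$
With probability at least $1-2/K$, we have $\sum_t\|F(x^{(t)})\|^2\le K^3$. On this event, convexity gives
$$
\|u_j\|\le K^{3/2}t_j^{-1/2}\qquad(1\le j\le N+1). \tag{7}
$$

Fix $j\le N$, and suppose for the moment that $\zeta$ has the unconditioned Gaussian law. Given $\theta$ and the seed, the first $t_j$ observations are equivalent to the vectors $\zeta+\xi^{(t)}$, $t\le t_j$. The conditional law of $\zeta$ given all these data is therefore Gaussian, with covariance
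$$
(2Nt_1+t_j/\sigma^2)^{-1}I\succeq(c/t_j)I .
$$
The same data determine the points $M\bar x_l+b$ for $l\le j$, and these points lie in an affine hyperplane. The probability that $-\zeta$ is within $1/(K\sqrt{t_j})$ of this hyperplane is at most $C/K$. Conditioning on $\|\zeta\|\le\mu$ at most doubles this probability. Hence, outside an event of probability $C/K$, both (7) and
$$
\operatorname{dist}\big(0,\operatorname{aff}(u_1,\dots,u_j)\big)\ge\frac1{K\sqrt{t_j}}\qquad(1\le j\le N)
$$
hold. By (7), $\|u_{j+1}\|\le K^{-3/2}t_j^{-1/2}$. For $K\ge4$, we conclude that
$$
h_j:=\operatorname{dist}\big(u_{j+1},\operatorname{aff}(u_1,\dots,u_j)\big)\ge\frac1{2K\sqrt{t_j}}. \tag{8}
$$

*Step 3: The simplex identifies the game.* Let $Y$ be the square matrix with columns $[\bar x_j;1]$. It is a function of $\mathcal D$. The matrix $G=A_\theta Y/\mu$ has columns $[(u_j-\zeta)/\mu;1]$. On the event of Step 2, (7) and (8) give
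$$
\|G\|\le CK^{3/2},\qquad|\det G|=\prod_{j=1}^N\frac{h_j}{\mu}\ge K^{-C}.
$$
Thus $Y$ is invertible, and (3) gives $D(A_\theta,\mu Y^{-1})\le K^C$.

By Lemma 5(i), $\mathcal D$ determines a list of at most $K^C$ members of $\Theta_0$ that contains $\theta$ with probability at least $1-C/K$. Fano's inequality for lists gives
$$
I(\theta;\mathcal D)\ge(1-C/K)\log|\Theta_0|-C\log K .
$$
Combining this with (6) completes the proof. ∎

**Proof of the lower bound in Theorem 3.** Let $\eta'=\max\{\eta,2\mu\}$, and let $\mathcal P$ be a maximal separated subset of $\mathcal M(\eta')$. For each $M\in\mathcal P$, choose a maximal set of vectors $b$ in the ellipsoid $\{Mx:\|x\|\le\frac12\}$ with mutual distances greater than $4\mu$. A comparison of volumes shows that there are at least $(8\mu)^{-N}\det M$ of them.

The resulting family $\Theta_0$ satisfies the hypothesis of Theorem 2. Every perturbed game belongs to $\Theta(\eta)$, since
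$$
\|M^{-1}(b+\zeta)\|\le\tfrac12+\mu/\eta'\le1 .
$$
By Lemma 5(ii), (1) and (4), uniformly in $\eta$,
$$
\log|\Theta_0|\ge N\log\frac1\mu+\log Z(\eta')-C=\frac N2\log T+\kappa\log\frac1{\eta_T}+O(\log\log T).
$$
The right-hand side is $O(\log T)$, so Theorem 2 gives the claim. ∎

### D. Analysis of the Learning Dynamics

**Lemma 8** *For $T\ge4$, there is a set $\Phi$ of maps $x\mapsto M'(x-x')$, with $M'\in\mathcal M(\eta_T)$ and $\|x'\|\le1$, such that*
$$
\log|\Phi|\le\tfrac N2\log T+\log Z(\eta_T)+C_\epsilon .
$$
*Moreover, for every game in $\Theta(\eta)$, some $\phi\in\Phi$ satisfies*
$$
\|\phi(x)-F(x)\|\le\epsilon^2\|F(x)\|+C_\epsilon T^{-1/2}\qquad(x\in\mathcal B). \tag{9}
$$

**Proof.** Let $\rho=T^{-1/2}$, and let $\mathcal P$ be a maximal separated subset of $\mathcal M(\eta_T)$. For each $M_0\in\mathcal P$, consider the matrices $M\in\mathcal M(\eta_T)$ with $D(M,M_0)\le4$. Choose at most $C_\epsilon$ representatives among them so that the corresponding products $MM_0^{-1}$ form an $(\epsilon^2/4)$-net of all such products. Then every $\tilde M\in\mathcal M(\eta_T)$ has a representative $M'$ with
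$$
\|(M'-\tilde M)\tilde M^{-1}\|\le\epsilon^2 .
$$
By Lemma 5(ii), the determinants of the representatives sum to at most $C_\epsilon Z(\eta_T)$.

For each representative $M'$, choose a maximal set of points $x'$ in the unit ball whose images $M'x'$ have mutual distances greater than $\rho$. The singular values of $M'$ are at least $\rho$, so a comparison of volumes bounds the number of points by $(3/\rho)^N\det M'$. This defines $\Phi$ and bounds its size.

Given $F(x)=M(x-x^*)$, put $\tilde M=(1-\rho)M+\rho I\in\mathcal M(\eta_T)$. Take its representative $M'$ and a point $x'$ with $\|M'(x'-x^*)\|\le\rho$. Then
$$
\|M'(x-x')-F(x)\|\le\rho+\epsilon^2\|\tilde M(x-x^*)\|+\|(\tilde M-M)(x-x^*)\|.
$$
Since $\|\tilde M-M\|\le(N+1)\rho$ and $\|x-x^*\|\le2/\epsilon$, this implies (9). ∎

The maps in $\Phi$ lie in a fixed bounded subset of a finite-dimensional space, so the partition required by Algorithm 1 exists. The next lemma is a standard oracle inequality for exponential weights (cf. Juditsky et al., 2008). We prove it because its constant matters here.

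**Lemma 9** *Let $y^{(t)}=f^{(t)}+\xi^{(t)}$, with noise as in Assumption 2. Suppose that $f^{(t)}$ and the forecasts $g_1^{(t)},\dots,g_m^{(t)}\in\mathbb R^N$ are bounded, are determined before $\xi^{(t)}$ is drawn, and lie within distance $r$ of one another. Then the aggregate $\hat g^{(t)}$ formed with the weights (2) satisfies, for every $a$,*
$$
\mathbb E\sum_t\|\hat g^{(t)}-f^{(t)}\|^2\le\mathbb E\sum_t\|g_a^{(t)}-f^{(t)}\|^2+2(\sigma^2+2r^2)\log m .
$$

**Proof.** Let $v=\sigma^2+2r^2$, and define
$$
L_t=\sum_a\exp\Big(\frac1{2v}\sum_{s\le t}\big(\|y^{(s)}-\hat g^{(s)}\|^2-\|y^{(s)}-g_a^{(s)}\|^2\big)\Big).
$$
Put $d_a=g_a^{(t)}-\hat g^{(t)}$ and $\beta_a=\langle f^{(t)}-\hat g^{(t)},d_a\rangle/v$. Then $|\beta_a|\le r\|d_a\|/v\le\frac12$ and $\sum_a\pi_a^{(t)}\beta_a=0$. The Gaussian moment generating function gives
$$
\mathbb E\Big[\frac{L_t}{L_{t-1}}\,\Big|\,\text{past}\Big]=\sum_a\pi_a^{(t)}e^{\beta_a-r^2\|d_a\|^2/v^2}\le\sum_a\pi_a^{(t)}e^{\beta_a-\beta_a^2}\le\sum_a\pi_a^{(t)}(1+\beta_a)=1 .
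$$
Hence $\mathbb E\log L_T\le\log m$. Keep only the term with index $a$ in $L_T$. The terms linear in the noise have mean zero, and the result follows. ∎

**Proof of the upper bound in Theorem 3.** Fix a game in $\Theta(\eta)$, and let $\phi$ satisfy (9). On $\mathcal B$, the map $F$ and all members of $\Phi$ have norm at most $2N/\epsilon$. So Lemma 9 applies to the second level of Algorithm 1, at an additive cost $C_\epsilon$.

For $T\ge C_\epsilon$, inequality (9) gives $\|\phi-F\|\le3N\epsilon$ on $\mathcal B$. So Lemma 9 also applies, with $r=4N\epsilon$, to the cell that contains $\phi$. Write
$$
e^{(t)}=F(x^{(t)})-\hat F^{(t)}(x^{(t)}),\qquad\Gamma=\mathbb E\sum_t\|F(x^{(t)})\|^2 .
$$
Combining the two levels with (9) gives
$$
\mathbb E\sum_t\|e^{(t)}\|^2\le2\epsilon^4\Gamma+2(\sigma^2+32N^2\epsilon^2)\log|\Phi|+C_\epsilon . \tag{10}
$$
This inequality holds for any rule that selects $x^{(t)}\in\mathcal B$ from the past.

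Step 3 of the algorithm gives $\hat F^{(t)}(x^{(t)})=-\nu x^{(t)}$ for some $\nu\ge0$, with $\|x^{(t)}\|=1/\epsilon$ if $\nu>0$. Write $f=F(x^{(t)})$. Monotonicity gives $\langle f,x^{(t)}\rangle\ge\langle f,x^*\rangle\ge-\|f\|$. Hence
$$
\|e^{(t)}\|^2=\|f+\nu x^{(t)}\|^2\ge\|f\|^2-2\nu\|f\|+\nu^2/\epsilon^2\ge(1-\epsilon^2)\|f\|^2 .
$$
Substituting into (10) yields
$$
\mathbb E\sum_t\operatorname{gap}(x^{(t)})=\frac\Gamma2\le(\sigma^2+C\epsilon^2)\log|\Phi|+C_\epsilon .
$$
Lemma 8 and (4) give the guarantee for Algorithm 1, uniformly in $\eta$. Letting $T\to\infty$ and then $\epsilon\downarrow0$ completes the proof. ∎

### E. Extension to Compact Decision Sets and Bounded Noise

**Proof of Theorem 4.** Over $T$ rounds, the truncated and Gaussian noise laws differ by at most $2NTe^{-(\log T)^2/2}$ in total variation. The cumulative gap on $[-2,2]^N$ is at most $CT$. Changing the noise law therefore changes the expected cumulative gap by $o(1)$, uniformly over games and policies. We may thus use Gaussian noise.

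*Lower bound.* Take Example 1 with $\eta=2\mu$ and with pairs satisfying (5). The proof of Theorem 1(i) supplies at least $c\mu^{-q/2}$ separated matrices. Combine each with every $b$ that vanishes on the pairs and has follower coordinates in $5\mu\mathbb Z\cap[0,1/(2N)]$. The resulting family satisfies the hypothesis of Theorem 2, and
$$
\log|\Theta_0|\ge\Big(N-2k+\frac q2\Big)\log\frac1\mu-C\ge\frac p{32}\log T-O(\log\log T).
$$
Since $Mb=b$, every perturbed game has an equilibrium of norm at most $\|b\|+\mu/\eta\le1$.

At any $x\in[-2,2]^N$, the unconstrained best response of a member of a pair has magnitude at most $2(1-4\mu)+\mu\le2$. That of a follower has magnitude at most $1/(2N)+\mu+2\sqrt{2\mu}$, which is at most $2$ for large $T$. All best responses are therefore feasible, and the constrained gap equals $\frac12\|F(x)\|^2$. Theorem 2 gives the lower bound.

*Upper bound.* Take $\epsilon\le1/(4\sqrt N)$, and run Algorithm 1 with $\eta=0$ and with the box in place of $\mathcal B$ in step 3. Inequality (10) still holds. The vector $\omega=-\hat F^{(t)}(x^{(t)})$ lies in the normal cone of the box at $x^{(t)}$, and $e^{(t)}=F(x^{(t)})+\omega$.

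A feasible deviation from $x_i^{(t)}$ to $x_i^{(t)}-\delta$ has $\omega_i\delta\ge0$. Its gain is therefore
$$
F_i(x^{(t)})\delta-\tfrac12\delta^2\le e_i^{(t)}\delta-\tfrac12\delta^2\le\tfrac12(e_i^{(t)})^2 .
$$
So the constrained gap is at most $\frac12\|e^{(t)}\|^2$.

Each coordinate of $x^*$ is at distance at least $1$ from the boundary. Together with monotonicity, this gives
$$
\|\omega\|\le\sum_i|\omega_i|\le\langle\omega,x^{(t)}-x^*\rangle\le\langle e^{(t)},x^{(t)}-x^*\rangle\le3\sqrt N\,\|e^{(t)}\|.
$$
Hence $\Gamma\le16N\,\mathbb E\sum_t\|e^{(t)}\|^2$, and the term $2\epsilon^4\Gamma$ in (10) can be absorbed into the left-hand side. The expected cumulative gap is again at most $(\sigma^2+C\epsilon^2)\log|\Phi|+C_\epsilon$. Applying Lemma 8 and (4), and letting $T\to\infty$ and then $\epsilon\downarrow0$, proves the upper bound. ∎
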